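# Wishart matrices with size-dependent entries: the limiting spectrum in total variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Wishart matrices with i.i.d. centered entries whose law depends on the size. Noiry characterized the limiting spectral law by its moments, assuming that all the normalized moments $A_k$ of the entries exist and grow at most exponentially. We assume only that $A_4,A_6,\dots,A_{2N+4}$ exist and that the last one is small. We prove that, almost surely, every limit point of the spectral measure is within $O(A_{2N+4}\log(1/A_{2N+4}))$ in total variation of an explicit algebraic law. This is optimal up to the logarithm. For Bernoulli entries of parameter $c/n$ with $c\to\infty$, and for truncated heavy tailed entries with a small truncation level, we find the exact order of the error. In both cases the first correction to the Marchenko–Pastur law holds in total variation, which answers a question of Noiry.

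## 1 Introduction

Consider an $n\times m$ real matrix $X_n$ with independent entries of common law $P_n$, centered and of finite positive variance. Suppose that $m/n\to\alpha\in(0,\infty)$. Writing $M_k$ for the $k$-th moment of a measure, set
$$W_n=\frac{X_nX_n^T}{nM_2(P_n)},\qquad \mu_{W_n}=\frac1n\sum_{x\in \mathrm{Spec}(W_n)}\delta_x .$$
If $P_n$ does not depend on $n$, then $\mu_{W_n}$ converges to the Marchenko–Pastur law [14]
$$\mu_\alpha=(1-\alpha)_+\delta_0+\frac{\sqrt{(x-e_-)(e_+-x)}}{2\pi x}\mathbf 1_{(e_-,e_+)}\,dx,\qquad e_\pm=(1\pm\sqrt\alpha)^2 .$$
If $P_n$ varies, the relevant parameters are
$$A_k=\lim_{n\to\infty}\frac{M_k(P_n)}{n^{k/2-1}M_2(P_n)^{k/2}}.\tag{1}$$
Noiry [15, Theorem 1] proved that if all these limits exist and $A_k=O(\gamma^k)$, then $\mu_{W_n}$ converges in probability to a law $\mu_{\mathcal A,\alpha}$, which he characterized by a formula for its moments. The existence of a limit is also known from Benaych-Georges and Cabanal-Duvillard [2], and under weaker assumptions from Bose and Sen [6]. See Jung [12] for the Hermitian case.

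The purpose of this paper is to describe the limit on all Borel sets rather than on polynomials. For each $N\ge0$ we build from $A_4,\dots,A_{2N+2}$ an algebraic law $\mu^{[N]}$, with $\mu^{[0]}=\mu_\alpha$. Theorem 1 states that if $A_{2N+4}$ exists and is small, then every limit point $\mu$ of $\mu_{W_n}$ satisfies
$$\|\mu-\mu^{[N]}\|\le C_{\alpha,N}\,A_{2N+4}\log(1/A_{2N+4}).$$
Here $\|\nu\|=|\nu|(\mathbf R)$ is the total variation norm. No higher moment is needed. The limit itself can be very irregular: for Bernoulli entries its atoms are dense in $\mathbf R_+$ (see [15, Remark 4]).

The main application of the moment formula in [15], and the subject of its journal version [16], is an expansion around $\mu_\alpha$. Let $\mu_{\alpha,c}$ be the limit for Bernoulli entries of parameter $c/n$. As $c\to\infty$, the moments of $c(\mu_{\alpha,c}-\mu_\alpha)$ converge to those of
$$\mu^{(1)}_\alpha(dx)=\frac{x^2-2(\alpha+1)x+\alpha^2+1}{2\pi\alpha\sqrt{(x-e_-)(e_+-x)}}\mathbf 1_{(e_-,e_+)}\,dx .\tag{2}$$
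Weak convergence is left open in [15]. We prove convergence in total variation, at the exact rate $c^{-1/2}$ (Theorem 2). Theorem 3 is the corresponding result for truncated heavy tailed entries.

For Erdős–Rényi graphs, expansions in $1/c$ were derived formally by Rodgers and Bray [17]. They were proved for moments by Enriquez and Ménard [7], and developed further by Hainzl and de Panafieu [9]. The closest result we know on the measure itself is due to Arras and Bordenave [1]. They compare the resolvent of the limiting tree with that of the semicircle law on a large subset of the bulk, and show that the mass of the absolutely continuous part tends to $1$. Bordiga, Cipolloni and Salvi [5] recently showed that this part is nonzero for all $c>1$. Neither result identifies the correction of order $1/c$.

When the mean degree grows like a power of $n$, algebraic corrections to the limiting law appear in the local laws of Lee and Schnelli [13], Huang, Landon and Yau [10], and Hwang, Lee and Schnelli [11]. From that literature we borrow the use of a polynomial self-consistent equation and of a continuity argument in the spectral parameter. We apply them to the resolvent recursion on the limiting tree, as in Bordenave and Lelarge [4]. The new difficulty is that this resolvent is not bounded near the real axis, and that large values propagate along the tree. We control them in Lemma 4 through $|g|^2/\operatorname{Im}g$, a relative of the hyperbolic weight used by Froese, Hasler and Spitzer [8] and in [1].

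## 2 A Marchenko–Pastur theorem in total variation

We first recall [15, Theorem 1]. If all the limits (1) exist and $A_k=O(\gamma^k)$, then $\mu_{W_n}$ converges weakly in probability to the law $\mu_{\mathcal A,\alpha}$ on $\mathbf R_+$ with moments
$$M_k(\mu_{\mathcal A,\alpha})=\sum_{w}\alpha^{l(w)}\prod_{e}A_{b_e(w)} .\tag{3}$$
The sum runs over the closed walks $w$ of length $2k$ that span a tree, up to relabeling of the vertices. The walk crosses the edge $e$ exactly $b_e(w)$ times, an even number, and $l(w)$ vertices are at odd distance from its starting point.

Put $a_j=A_{2j+2}$, so that $a_0=1$. Let $\alpha_1=\alpha$ and $\alpha_2=1$, and write $i'=3-i$ for $i\in\{1,2\}$. Regard $a_j$ for a moment as an indeterminate of *weight* $j$. Define formal series $H_i(p)$ in $a_1,a_2,\dots$, with coefficients in $\mathbf R[u]$, by $H_i(1)=1$ and, for $p\ge2$,
$$H_i(p)-H_i(p-1)=\alpha_i\sum_{j\ge1}a_ju^{j+1}H_{i'}(j+1)\Big[\tbinom{p+j-1}{j}H_i(p+j)-H_i(p)H_i(j+1)\Big].\tag{4}$$
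This determines the series by induction on the weight. Let
$$F(u)=u+\sum_{j\ge1}a_ju^{j+1}H_1(j+1)H_2(j+1),\tag{5}$$
and let $F_N$ be the polynomial formed by the terms of weight at most $N$. For instance,
$$F_0=u,\qquad F_1=u+A_4u^2,\qquad F_2=u+A_4u^2+A_6u^3+(1+\alpha)A_4^2u^4 .$$
Set $\varphi(w)=(1+\alpha w)(1+w)$. We define $\mu^{[N]}$ by
$$\int\frac{\mu^{[N]}(dt)}{t-x}=-\frac{1+\alpha F_N(u(x))}{x},\qquad x\,u(x)=\varphi\big(F_N(u(x))\big),\qquad u(x)\underset{x\to\infty}\sim\frac1x .\tag{6}$$
Lemma 1 shows that this is a probability law when $a_1,\dots,a_N$ are small. Finally, let $\omega(t)=t\log(e+1/t)$ and $\omega(0)=0$. This function is continuous and increasing.

**Theorem 1.** *Let $\alpha>0$ and $N\ge0$. There are $\Delta_0,C>0$, depending only on $\alpha$ and $N$, with the following property. Suppose that the limits $A_4,A_6,\dots,A_{2N+4}$ exist and that $A_{2N+4}\le\Delta_0$. Then, almost surely, the sequence $(\mu_{W_n})$ is tight and each of its weak limit points $\mu$ satisfies*
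$$\|\mu-\mu^{[N]}\|\le C\,\omega(A_{2N+4}).\tag{7}$$

**Remark 1.** This is a quantitative form of universality. Suppose that two sequences of entry laws share $A_4,\dots,A_{2N+2}$, and that both have $A_{2N+4}\le\Delta$. Then their limiting spectral laws differ by $O(\omega(\Delta))$, uniformly over Borel sets.

**Corollary 1.** *Almost surely, every limit point $\mu$ satisfies*
$$\|\mu-\mu_\alpha\|\le C_\alpha\,\omega(A_4),\qquad \|\mu-\mu_\alpha-A_4\mu_\alpha^{(1)}\|\le C_\alpha\big(A_4^{3/2}+\omega(A_6)\big).\tag{8}$$
*The first bound requires only that $A_4$ exist, and the second that $A_4$ and $A_6$ exist.*

**Corollary 2.** *Suppose that all the limits (1) exist and $A_k=O(\gamma^k)$, with $\gamma$ small enough in terms of $\alpha$ and $N$. Then, with constants depending only on $\alpha$ and $N$,*
$$C^{-1}A_{2N+4}-C\omega(A_{2N+6})\le\|\mu_{\mathcal A,\alpha}-\mu^{[N]}\|\le CA_{2N+4}+C\omega(A_{2N+6})\le C'\gamma^{2N+2}.\tag{9}$$

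The series $F$ also evaluates the sum (3), with no smallness assumption.

**Corollary 3.** *If all the limits (1) exist and $A_k=O(\gamma^k)$ for some $\gamma>0$, then for every $k\ge1$,*
$$M_k(\mu_{\mathcal A,\alpha})=\frac\alpha k\,[u^{k-1}]\,F'(u)\,\varphi(F(u))^k ,\tag{10}$$
*where $[u^{k-1}]$ extracts the coefficient of $u^{k-1}$.*

**Remark 2.** Theorem 2 below shows that the right side of (7) cannot be replaced by $o(A_{2N+4})$. We do not know whether the logarithm can be removed in general.

We write $A\lesssim B$ or $A=O(B)$ for $|A|\le CB$, and $A\asymp B$ for a two-sided bound. The proof has three steps. We study the algebraic laws, reduce the problem to a random tree, and compare the resolvent of that tree with the solution of (6).

### 2.1 The algebraic laws

Fix $d\ge2$ and put $R=8(1+\alpha)$. For a real polynomial $G(u)=u+\sum_{k=2}^df_ku^k$, let $|f|=\max_k|f_k|$ and
$$Q(x,u)=\varphi(G(u))-xu .$$
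In this subsection, constants depend only on $\alpha$ and $d$.

**Lemma 1.** *If $|f|$ is small enough, there are real numbers $\ell_\pm=e_\pm+O(|f|)$, with $\ell_-=0$ when $\alpha=1$, such that the following hold.*

(i) *The root $u(x)\sim1/x$ of $Q(x,\cdot)$ extends analytically to $\mathbf C\setminus[\ell_-,\ell_+]$. For $|x|\le R$,*
$$|u(x)|\asymp1,\qquad|\partial_uQ(x,u(x))|\asymp|(x-\ell_-)(x-\ell_+)|^{1/2}.$$

(ii) *The function $-(1+\alpha G(u(x)))/x$ is the Stieltjes transform of a probability law*
$$\nu_G=(1-\alpha)_+\delta_0+q(x)\frac{\sqrt{(x-\ell_-)(\ell_+-x)}}{2\pi x}\mathbf 1_{(\ell_-,\ell_+)}\,dx,\qquad q=1+O(|f|).\tag{11}$$
*Its moments are*
$$M_k(\nu_G)=\frac\alpha k[u^{k-1}]\,G'(u)\varphi(G(u))^k .\tag{12}$$

(iii) *For two such polynomials, $\|\nu_G-\nu_{\tilde G}\|\lesssim|f-\tilde f|$.*

(iv) *If $G=u+tu^2$ with $t>0$, then $\|\nu_G-\mu_\alpha-t\mu^{(1)}_\alpha\|\asymp t^{3/2}$.*

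*Proof.* (i) For $f=0$ we have $Q=\alpha u^2+(1+\alpha-x)u+1$, whose roots satisfy $\alpha^2(u_+-u_-)^2=(x-e_-)(x-e_+)$. Choose $R'$ so that these roots have modulus less than $R'/2$ for $|x|\le3R$.

For small complex $f$ and such $x$, Rouché's theorem gives exactly two roots $u_\pm$ in $|u|<R'$. By the residue formula, their symmetric polynomials are analytic in $(x,f)$ and real for real arguments. On $|u|\le R'$ we have
$$Q=(u-u_+)(u-u_-)\big(\alpha+O(|f|)\big).$$
A second application of Rouché's theorem gives, for $|x|\le 2R$,
$$\alpha^2(u_+-u_-)^2=(x-\ell_-)(x-\ell_+)D(x)^2 .$$
Here $\ell_\pm$ are analytic in $f$ and real for real $f$, and $D=1+O(|f|)$ is analytic in $(x,f)$. Define
$$u(x)=\frac{u_++u_-}2-\frac{D(x)}{2\alpha}\sqrt{(x-\ell_-)(x-\ell_+)},$$
where the square root has its cut on $[\ell_-,\ell_+]$ and behaves like $x$ at infinity.

For $|x|\ge R$, Rouché's theorem gives a single root in the unit disc. It is analytic and equivalent to $1/x$. On $R\le|x|\le2R$ it equals $u(x)$, because $|u(x)|<1$ there for $f=0$, and hence for small $f$. This proves the extension. The bound $|u(x)|\gtrsim1$ follows from $Q(x,0)=1$, and the estimate on $\partial_uQ$ follows from the factorization. If $\alpha=1$, then $Q(0,u)=(1+G(u))^2$ has a double root near $-1$, so $\ell_-=0$.

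(ii) On $(\ell_-,\ell_+)$, the imaginary part of the boundary value of our function is $\pi$ times the density in (11), with
$$q=D\,\frac{G(u_+)-G(u_-)}{u_+-u_-}.$$
This is analytic in $(x,f)$ and equals $1+O(|f|)$.

If $\alpha\ne1$, then $G(u(0))\in\{-1,-1/\alpha\}$. By continuity in $f$ it equals $-1/\max(1,\alpha)$, so the pole at $0$ gives the atom $(1-\alpha)_+$. If $\alpha=1$, the function is $O(|x|^{-1/2})$ near $0$. Cauchy's formula now yields (11), and the total mass is $1$ because the function behaves like $-1/x$ at infinity. Formula (12) is Lagrange inversion for $u=x^{-1}\varphi(G(u))$.

(iii) The derivatives in $f$ of the density are $O\big(((x-\ell_-)(\ell_+-x))^{-1/2}\big)$ on its support, so they are bounded in $L^1$. The density vanishes at each edge that moves. Integrate along the segment from $f$ to $\tilde f$.

(iv) By scaling,
$$\int_{-1}^1\Big|\sqrt{(x+h)_+}-\sqrt{x_+}-\frac{h\,\mathbf 1_{x>0}}{2\sqrt{|x|}}\Big|\,dx=O(|h|^{3/2}).$$
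Near a moving edge, the density (11) is a smooth function of $(x,t)$ times such a square root. Elsewhere it is smooth in $t$, up to the fixed factor $x^{-1/2}$ when $\alpha=1$. Thus $\nu_G=\mu_\alpha+t\dot\nu+O(t^{3/2})$ in norm, for a signed measure $\dot\nu$ on $[e_-,e_+]$ of total mass zero.

Substituting $w=G(u)$ in (12) gives $M_k(\nu_G)=\frac\alpha k\operatorname{Res}_{w=0}(\varphi(w)/u)^k$, where $u=w-tw^2+O(t^2)$. Differentiate at $t=0$ and integrate over the circle $w=\alpha^{-1/2}e^{\mathrm i\vartheta}$:
$$M_k(\dot\nu)=\alpha\operatorname{Res}_{w=0}\,w\Big(\frac{\varphi(w)}w\Big)^k=\frac1\pi\int_0^\pi(1+\alpha+2\sqrt\alpha\cos\vartheta)^k\cos2\vartheta\,d\vartheta .$$
The measure (2) is the image of $\pi^{-1}\cos2\vartheta\,d\vartheta$ under $x=1+\alpha+2\sqrt\alpha\cos\vartheta$. Hence $\dot\nu=\mu_\alpha^{(1)}$, which proves the upper bound. We also see that $\|\mu_\alpha^{(1)}\|=2/\pi$.

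The edge $\ell_+$ is the critical value of $\varphi(G(u))/u$ near $u=\alpha^{-1/2}$. Therefore $\ell_+=e_++te_+/\sqrt\alpha+O(t^2)$, and $\nu_G((e_+,\infty))\asymp t^{3/2}$. Neither $\mu_\alpha$ nor $\mu^{(1)}_\alpha$ charges $(e_+,\infty)$, so the lower bound follows. ∎

### 2.2 Reduction to a weighted tree

From now on, constants depend only on $\alpha$ and $N$ unless stated otherwise.

Let $\rho$ be a probability law with compact support in $(0,\infty)$, and set $\Pi(d\xi)=\xi^{-1}\rho(d\xi)$. Consider entries equal to $\pm\sqrt\xi$, with a fair sign, with probability $\Pi(d\xi)/n$, and equal to $0$ otherwise. They satisfy the hypothesis of (3) with $a_j=\int\xi^jd\rho$. Denote the limiting law by $\mu_\rho$. Since $W_n$ has rank at most $m$,
$$\mu_\rho(\{0\})\ge(1-\alpha)_+ .\tag{13}$$

**Proposition 1.** *For such a law $\rho$, if $\Delta=\int\xi^{N+1}d\rho$ is small enough in terms of $\alpha$ and $N$, then $\|\mu_\rho-\mu^{[N]}\|\lesssim\omega(\Delta)$.*

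The constants do not depend on the support of $\rho$ or on the mass of $\Pi$. This uniformity lets us deduce the theorem by approximation.

We will use the following observation. The sum (3) has at most $(2k)^{2k}$ terms, so $M_k\le(Ck)^{2k}$ with $C$ depending on $\alpha$ and $\mathcal A$. The symmetric law with even moments $M_k$ therefore satisfies Carleman's condition. In particular, among laws on $\mathbf R_+$, convergence of moments to (3) implies weak convergence.

*Proof of Theorem 1, given Proposition 1.* Changing one column of $X_n$ changes $W_n$ by a matrix of rank at most $2$. For $f\in C^1_c(\mathbf R)$, it thus changes $\int f\,d\mu_{W_n}$ by at most $2\|f'\|_{L^1}/n$. The bounded differences inequality and the Borel–Cantelli lemma give $\mu_{W_n}-\mathbf E\mu_{W_n}\to0$ vaguely, almost surely (this is the argument of [3, Lemma 4.18]). The measures $\mathbf E\mu_{W_n}$ have mean $m/n$, so they are tight. It suffices to treat a limit $\mu$ of $\mathbf E\mu_{W_n}$ along a subsequence.

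Let $Y=X_n(1,1)/\sqrt{nM_2(P_n)}$ and $\rho_n(d\xi)=n\,\mathbf E[Y^2;Y^2\in d\xi]$. This is a probability law, and its $j$-th moment tends to $a_j$ for $j\le N+1$. Along a further subsequence, $\rho_n$ converges weakly to a law $\rho$ on $[0,\infty)$ with
$$\int\xi^jd\rho=a_j\quad(j\le N),\qquad\int\xi^{N+1}d\rho\le A_{2N+4}.$$

Take a large $T$ that is not an atom of $\rho$, and put $v=\rho([0,T])$. Replace each normalized entry $Y$ by $Y\mathbf 1_{Y^2\le T}-b_n$, where $b_n=\mathbf E[Y;Y^2\le T]$. Since $Y$ is centered, $|b_n|\le1/n$. The matrix changes by a matrix of expected rank at most $1+m/T$. By the rank inequality, the distribution function of $\mathbf E\mu_{W_n}$ changes by at most $\alpha/T+o(1)$.

For $k\ge2$, the $k$-th moment of the new entries, multiplied by $n$, is $n\mathbf E[Y^k;Y^2\le T]+o(1)$. The first term has modulus at most $T^{k/2-1}$. After a diagonal extraction for the odd moments, (3) applies along the subsequence. The new mean spectral measure converges to the dilation by $v$ of a law $\mu^T$. The moments of $\mu^T$ are given by (3) with $a_j=\int\xi^jd\rho^T$, where $\rho^T$ is the law of $\xi/v$ under $\rho(\,\cdot\mid\xi\le T)$. It follows that $\mu^T\to\mu$ weakly as $T\to\infty$.

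Next replace $\rho^T$ by its image under $\xi\mapsto\max(\xi,h)$, and let $h\downarrow0$. All the moments (3) converge. Thus $\mu$ is a weak limit of laws $\mu_{\rho'}$, where each $\rho'$ has compact support in $(0,\infty)$ and the moments of $\rho'$ of order at most $N+1$ tend to those of $\rho$.

Apply Proposition 1 to $\rho'$. The corresponding algebraic laws converge to $\mu^{[N]}$ by Lemma 1(iii). The total variation norm is lower semicontinuous under weak convergence, so (7) follows. ∎

We now represent $\mu_\rho$, for $\rho$ as in Proposition 1. Consider a Galton–Watson tree with two types. A vertex of type $i$ has children of type $i'$, indexed by the points $\xi$ of a Poisson process of intensity $\alpha_i\Pi$. The corresponding edges have weights $\sqrt\xi$.

For a root of type $1$, the expected total weight of the closed walks of length $2k$ from the root is (3). This follows from the factorial moment formula for Poisson processes, because $\int\xi^{b/2}d\Pi=A_b$ for even $b\geq 2$. For either type the expectation is at most $(Ck)^{2k}$, with $C$ depending on $\rho$. By Markov's inequality and Borel–Cantelli, these total weights almost surely satisfy Carleman's condition. Hence the spectral measures at the root of the trees cut at height $h$ converge weakly as $h\to\infty$.

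Let $g_i=g_i(z)$, for $\operatorname{Im}z>0$, be the Stieltjes transform of the limit when the root has type $i$. Then $\mathbf Eg_1$ is the Stieltjes transform of the symmetric law whose image under $x\mapsto x^2$ is $\mu_\rho$. The Schur complement formula passes to the limit and gives
$$g_i=-\frac1{z+\Sigma_i},\qquad\Sigma_i=\sum_{(\xi,g)\in\mathcal N_i}\xi g,\tag{14}$$
where $\mathcal N_i$ is a Poisson process of intensity $\alpha_i\,\Pi\otimes\mathrm{Law}(g_{i'})$.

### 2.3 Resolvent estimates down to the real axis

We keep the setting of Proposition 1 and put $\varepsilon=\Delta^{1/(N+1)}$. By Hölder's inequality, $\int\xi^jd\rho\le\varepsilon^j$ for all real $j\in[0,N+1]$. So Lemma 1 applies to $G=F_N$ with $|f|\lesssim\varepsilon$.

Let $I=(\sqrt{\ell_-},\sqrt{\ell_+})$. For $E\in I$, let $\kappa$ be the distance from $E$ to the set of nonzero endpoints of $I$. We consider points
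$$z=E+\mathrm i\eta,\qquad E\in I,\qquad\kappa\ge C_0^2\Delta^{2/3},\qquad0<\eta\le\eta_0:=2\sqrt{1+\alpha}.\tag{15}$$
The constant $C_0\ge1$ will be chosen at the end, and the implicit constants in this subsection do not depend on it. Put
$$y=\sqrt{\kappa+\eta},\qquad\text{so that}\qquad C_0\Delta^{1/3}\le y\lesssim1 .$$

Define $u^*=u(z^2)$ and $s_i^*=-(1+\alpha_iF_N(u^*))/z$. Then
$$s_1^*s_2^*=u^*,\qquad|s_i^*|\asymp1,\qquad\operatorname{Im}s_i^*\asymp y .\tag{16}$$
The identity comes from (6). The bound $|s_i^*|\lesssim1$ holds because $|z|\asymp1$ when $\alpha\ne1$, and because $(s_i^*)^2=u^*$ when $\alpha=1$. The lower bound then follows from $|u^*|\asymp1$.

For the imaginary parts, note that $s_1^*$ and $s_2^*$ are the Stieltjes transforms of the symmetric laws whose images under $x\mapsto x^2$ are $\mu^{[N]}$ and $\alpha^{-1}\mu^{[N]}+(1-\alpha^{-1})\delta_0$. By (11), their densities on $I$ are of order $\sqrt\kappa$. They can have an atom at $0$ only when $\alpha\neq1$, and $I$ is then bounded away from $0$. Integrating against the Poisson kernel gives $\operatorname{Im}s_i^*\asymp\sqrt{\kappa+\eta}$.

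Since $s_i^*(z+\alpha_is_{i'}^*)=-1+O(\varepsilon)$, we can fix a constant $K\ge1$ such that $|z+\alpha_is_{i'}^*|\ge6/K$. We cut the resolvent at level $K$ and measure the part removed:
$$\hat g=g\min(1,K/|g|),\qquad s_i=\mathbf E\hat g_i,$$
$$\Phi(t)=\int\min(1,t\xi)\,\Pi(d\xi),\qquad\lambda=\sum_{i=1}^2\mathbf E\,\Phi(|g_i-\hat g_i|).$$
The function $\Phi$ is continuous, nondecreasing and concave, and $\Phi(t)\le t$. The hypothesis of our continuity argument is
$$\mathcal B(z):\qquad\max_i|s_i-s_i^*|\le c_0y\quad\text{and}\quad\lambda\le\Delta^{2/3}.$$
The constant $c_0$ is small enough that $\mathcal B(z)$ implies
$$|s_i|\asymp1,\qquad\operatorname{Im}s_i\asymp y,\qquad|z+\alpha_is_{i'}|\ge5/K .\tag{17}$$
It will be decreased once more in Lemma 6, which does not affect the constants in (17). Finally, let
$$\tau=K^{-2},\qquad\Sigma_i^\circ=\sum_{(\xi,g)\in\mathcal N_i,\ \xi\le\tau}\xi\hat g,\qquad\Omega_i=\{|\Sigma^\circ_i-\alpha_is_{i'}|\le1/K\}.$$

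**Lemma 2.** *We have $\int_{\xi>\tau}\xi^jd\rho\lesssim\Delta$ for $-1\le j\le N$. Moreover,*
$$\mathbf E[1+|\Sigma_i^\circ|;\Omega_i^c]\lesssim\Delta,\qquad\mathbf E\min(1,|\Sigma_i-\Sigma_i^\circ|)\lesssim\Delta+\lambda .$$

*Proof.* The first bound is Markov's inequality. It gives $\Pi((\tau,\infty))\lesssim\Delta$ and $\mathbf E\Sigma^\circ_i=\alpha_is_{i'}+O(\Delta)$.

For $2\le p\le2N+2$, the $p$-th cumulants of the real and imaginary parts of $\Sigma_i^\circ$ have modulus at most
$$\alpha_iK^p\int_{\xi\le\tau}\xi^{p-1}d\rho\lesssim\int\xi^{p/2}d\rho\le\varepsilon^{p/2}.$$
Hence $\mathbf E|\Sigma^\circ_i-\alpha_is_{i'}|^{2N+2}\lesssim\Delta$, which gives the second bound. For the third, take expectations in
$$\min(1,|\Sigma_i-\Sigma_i^\circ|)\le\sum_{(\xi,g)\in\mathcal N_i}\big(\mathbf 1_{\xi>\tau}+\min(1,\xi|g-\hat g|)\big).\qquad∎$$

Write $V(g)=|g|^2/\operatorname{Im}g$, so that $V(g)\ge|g|$. By (14),
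$$V_i:=V(g_i)=\frac1{\eta+\operatorname{Im}\Sigma_i}.$$
Every term of $\operatorname{Im}\Sigma_i$ is positive, and this makes large values of $V_i$ very unlikely.

**Lemma 3.** *There is a constant $L$ such that $\mathcal B(z)$ implies $\mathbf E[\Phi(V_i);V_i>L/y]\le\Delta$.*

*Proof.* Let $J_i=\operatorname{Im}\hat g_i$. We have $J_i\le K$ and $J_i\le|g_i|^2(\eta+\operatorname{Im}\Sigma_i)$. Therefore
$$J_i\lesssim\eta+\operatorname{Im}\Sigma_i^\circ+\min(1,|\Sigma_i-\Sigma_i^\circ|)+\mathbf 1_{|g_i|>K+1}.$$
Since $\Phi(1)\ge\rho((0,1])\ge1/2$, the last event has probability at most $2\lambda$. Also,
$$\mathbf E(\operatorname{Im}\Sigma_i^\circ)^2\le\alpha_i^2(\mathbf EJ_{i'})^2+\alpha_i\varepsilon\,\mathbf EJ_{i'}^2 .$$
We know that $\mathbf EJ_i\asymp y$, $\eta\lesssim y$ and $\Delta+\lambda\lesssim y^2$. With Lemma 2, this gives $\mathbf EJ_i^2\lesssim y^2+\varepsilon\mathbf EJ_{i'}^2$, and so $\mathbf EJ_i^2\lesssim y^2$.

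By the Paley–Zygmund inequality, $\mathbf P(\operatorname{Im}g_i\ge c_1y)\ge c_1$ for a constant $c_1>0$. The Laplace functional of $\mathcal N_i$ then yields a constant $c_2>0$ such that
$$\mathbf E\exp\Big(-\frac t{yV_i}\Big)\le\exp\Big(-\alpha_ic_1\int(1-e^{-c_1t\xi})\,\Pi(d\xi)\Big)\le e^{-c_2\Phi(t)},\qquad t>0.\tag{18}$$

For $t=1/(2\varepsilon)$ we have $\Phi(t)\ge t\rho((0,2\varepsilon])\ge t/2$. With $L=4/c_2$, it follows that
$$\mathbf P(yV_i>L)\le e^{-c_2/(8\varepsilon)} .$$
For arbitrary $t$, (18) gives $\mathbf P(yV_i>t)\le e^{1-c_2\Phi(t)}$. As $\Phi$ is continuous and nondecreasing with $\Phi(0)=0$, we get $\mathbf P(\Phi(yV_i)>x)\le e^{1-c_2x}$ for all $x>0$. Thus $\mathbf E\Phi(yV_i)^2\lesssim1$.

Finally, $\Phi(V_i)\le\max(1,1/y)\Phi(yV_i)$. By Cauchy–Schwarz, the quantity in the lemma is $O(\Delta^{-1/3}e^{-c_2/(16\varepsilon)})$. This is at most $\Delta=\varepsilon^{N+1}$ when $\Delta$ is small. ∎

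The next lemma is the main step. Outside an event of probability $O(\Delta)$, a large resolvent at a vertex is caused by a large resolvent at one of its children. In that case $V$ gains a factor of order $\xi$, which compensates for the factor $\xi^{-1}$ in the intensity $\Pi$.

**Lemma 4.** *$\mathcal B(z)$ implies $\lambda\lesssim\Delta/y$.*

*Proof.* Call $g$ *large* if $|g|>K$ and $V(g)\le L/y$. Put $\theta=1/(2K)$. Let $\mathcal R_i$ be the event that $\mathcal N_i$ contains a point $(\xi,g)$ with $g$ large and $\xi|g|>\theta$. We claim that
$$\mathbf P(|g_i|>K,\ \mathcal R_i^c)\lesssim\Delta .\tag{19}$$

By Lemma 2, we may assume that $\Omega_i$ holds and that no point has $\xi>\tau$. On $\mathcal R_i^c$ we then have $|\Sigma_i-\Sigma_i^\circ|\le Z+Z'$, where
$$Z=\sum_{(\xi,g)\in\mathcal N_i,\ V(g)>L/y}\xi|g|,\qquad Z'=\sum_{(\xi,g)\in\mathcal N_i,\ \xi|g|\le\theta}\xi|g-\hat g| .$$
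Lemma 3 gives $\mathbf P(Z>1/K)\le K\,\mathbf E\min(1,Z)\lesssim\Delta$.

The terms of $Z'$ lie in $[0,\theta]$, and $\mathbf EZ'\le\alpha_i\lambda\le\alpha_i\Delta^{2/3}$. By convexity,
$$\mathbf Ee^{tZ'/\theta}\le\exp\big((e^t-1)\mathbf EZ'/\theta\big).$$
Taking $e^t=\Delta^{-2/3}$ gives $\mathbf P(Z'>1/K)=\mathbf P(Z'>2\theta)\lesssim\Delta^{4/3}$. When $Z$ and $Z'$ are both at most $1/K$, (17) gives $|z+\Sigma_i|\ge2/K$, so $|g_i|<K$. This proves (19).

Any point $(\xi,g)$ that realizes $\mathcal R_i$ satisfies
$$V_i\le\frac1{\xi\operatorname{Im}g}=\frac{\xi V(g)}{(\xi|g|)^2}\le\frac{\xi V(g)}{\theta^2}.$$
For $\sigma\in(0,1]$, let $\Lambda=\max_i\mathbf E[V_i^{1+\sigma};g_i\text{ large}]$, which is finite. On $\mathcal R_i^c$ we use (19). On $\mathcal R_i$ we bound $V_i^{1+\sigma}$ by the sum of $(\xi V(g)/\theta^2)^{1+\sigma}$ over all points with $g$ large. Since $\int\xi^{1+\sigma}d\Pi=\int\xi^\sigma d\rho\le\varepsilon^\sigma$, we obtain
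$$\Lambda\le C\Delta\,y^{-1-\sigma}+(1+\alpha)\theta^{-4}\varepsilon^\sigma\Lambda ,$$
with $C$ independent of $\sigma$.

Choose $\sigma$ so that $(1+\alpha)\theta^{-4}\varepsilon^\sigma=1/2$. For small $\varepsilon$ this value lies in $(0,1)$, and
$$y^{-\sigma}\le\Delta^{-\sigma/3}=(\varepsilon^{-\sigma})^{(N+1)/3}\lesssim1 .$$
Hence $\Lambda\lesssim\Delta/y$.

If $g_i$ is large, then $\Phi(|g_i-\hat g_i|)\le V_i\le V_i^{1+\sigma}$. Otherwise, either $g_i=\hat g_i$ or $V_i>L/y$. By Lemma 3, $\lambda\le2\Lambda+2\Delta\lesssim\Delta/y$. ∎

**Lemma 5.** *$\mathcal B(z)$ implies $1+zs_i+\alpha_iF_N(s_1s_2)=O(\Delta/y)$ for $i=1,2$.*

*Proof.* Put $r=\Delta/y$, so that $\Delta\lesssim r$. Constants in this proof may also depend on an integer $p\ge1$. Only values of $p$ bounded in terms of $N$ are needed in the end.

Let $\Psi(w)=\widehat{-1/w}$. This function is bounded by $K$ and equals $-1/w$ for $|w|\ge1/K$. Set $g_i^\circ=\Psi(z+\Sigma_i^\circ)$. On $\Omega_i$ we have $|z+\Sigma_i^\circ|\ge4/K$, so $|\hat g_i-g_i^\circ|\lesssim\min(1,|\Sigma_i-\Sigma_i^\circ|)$. Lemmas 2 and 4 give
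$$\mathbf E|\hat g_i-g_i^\circ|\lesssim r.\tag{20}$$
On $\Omega_i$ we also have $1+(z+\Sigma_i^\circ)g_i^\circ=0$. By Lemma 2,
$$\mathbf E(g_i^\circ)^{p-1}+z\,\mathbf E(g_i^\circ)^p+\mathbf E[\Sigma_i^\circ(g_i^\circ)^p]=O(\Delta).$$

Let $g$ be a copy of $g_{i'}$ independent of $\mathcal N_i$. The Mecke formula for Poisson processes gives
$$\mathbf E[\Sigma_i^\circ(g_i^\circ)^p]=\alpha_i\int_{\xi\le\tau}\mathbf E\big[\hat g\,\Psi(z+\Sigma_i^\circ+\xi\hat g)^p\big]\,\rho(d\xi).$$
On $\Omega_i$, for $\xi\le\tau$, we have $|\xi\hat g|\le1/K$ and $|\xi\hat gg_i^\circ|\le1/4$. Therefore
$$\Psi(z+\Sigma_i^\circ+\xi\hat g)^p=\Big(\frac{g_i^\circ}{1-\xi\hat gg_i^\circ}\Big)^p=\sum_{j=0}^N\tbinom{p+j-1}j\xi^j\hat g^j(g_i^\circ)^{p+j}+O(\xi^{N+1}).$$
By Lemma 2, the restrictions to $\Omega_i$ and to $\xi\le\tau$ can be removed at a cost $O(\Delta)$.

Set $u=s_1s_2$ and $h_i(p)=s_i^{-p}\,\mathbf E\hat g_i^p$. These numbers are bounded, and $h_i(0)=h_i(1)=1$. Using (20) and dividing by $s_i^{p-1}$, we find
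$$h_i(p-1)+zs_ih_i(p)+\alpha_i\sum_{j=0}^N\tbinom{p+j-1}ja_ju^{j+1}h_i(p+j)h_{i'}(j+1)=O(r).\tag{21}$$
Multiply the case $p=1$ by $h_i(p)$ and subtract it from (21). The terms containing $z$ cancel, as do those with $j=0$. What remains is (4) for the numbers $h_i(p)$, with the sum restricted to $1\le j\le N$ and an error $O(r)$.

Let $H_i^{(k)}(p)$ be the part of $H_i(p)$ of weight at most $k$, evaluated at our $a_j$ and $u$. We claim that for $0\le k\le N$ and every $p\ge1$,
$$h_i(p)=H_i^{(k)}(p)+O(\varepsilon^{k+1}+r).$$
For $k=0$ this holds because $h_i(p)-h_i(p-1)=O(\varepsilon+r)$. To pass from $k-1$ to $k$, substitute the estimate into the right side of (4). Each term there carries a factor $a_j=O(\varepsilon)$, and every monomial of weight greater than $k$ is $O(\varepsilon^{k+1})$. Summing the increments in $p$ proves the claim.

Insert the case $k=N$ into (21) with $p=1$. Since $\varepsilon^{N+1}=\Delta\lesssim r$, the definition (5) gives the lemma. ∎

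**Lemma 6.** *If $c_0$ is small enough, $\mathcal B(z)$ implies $|s_i-s_i^*|\lesssim\Delta/y^2$.*

*Proof.* Suppose first that $\alpha\ne1$ or $|z|\ge1$, so that $|z|\asymp1$. Let $u=s_1s_2$. Multiplying the two relations $1+\alpha_iF_N(u)=-zs_i+O(\Delta/y)$ gives $Q(z^2,u)=O(\Delta/y)$.

On the other hand, $Q(z^2,u^*)=0$, and $|\partial_uQ(z^2,u^*)|\asymp y$ by Lemma 1(i). The second derivative is bounded, and $|u-u^*|\lesssim c_0y$. For small $c_0$, Taylor's formula yields $|Q(z^2,u)|\gtrsim y|u-u^*|$. So $|u-u^*|\lesssim\Delta/y^2$, and the result follows from
$$z(s_i-s_i^*)=-\alpha_i\big(F_N(u)-F_N(u^*)\big)+O(\Delta/y).$$

Suppose now that $\alpha=1$ and $|z|<1$. Then $y\asymp1$, and by symmetry $s_1=s_2$ and $s_1^*=s_2^*$. The polynomial $s\mapsto1+zs+F_N(s^2)$ vanishes at $s_1^*$, with derivative $z+2s_1^*+O(\varepsilon)$. This derivative is bounded away from $0$, because $(z+2s_1^*)^2=z^2-4+O(\varepsilon)$. Taylor's formula and Lemma 5 again give the result. ∎

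### 2.4 End of the proofs

*Proof of Proposition 1.* Fix $E$ as in (15). We first check $\mathcal B(z)$ at $\eta=\eta_0$. There $|g_i|\le1/\eta_0\le K$, so $\lambda=0$ and $s_i=\mathbf Eg_i$. The variance of $\Sigma_i$ is $O(\varepsilon)$, and hence
$$s_i=-\frac1{z+\alpha_is_{i'}}+O(\sqrt\varepsilon).$$
The numbers $s_i^*$ satisfy the same relations. The maps $s\mapsto-1/(z+\alpha_is)$ are $\frac14$-Lipschitz on the upper half-plane, so $|s_i-s_i^*|\lesssim\sqrt\varepsilon$. As $y\ge1$, the property $\mathcal B(E+\mathrm i\eta_0)$ holds for small $\Delta$.

Whenever $\mathcal B(z)$ holds, Lemmas 4 and 6 and the bound $y\ge C_0\Delta^{1/3}$ give
$$\lambda\le\frac C{C_0}\Delta^{2/3},\qquad|s_i-s_i^*|\le\frac C{C_0^3}\,y .$$
Fix $C_0$ so large that these improve both inequalities of $\mathcal B(z)$ by a factor $2$. By dominated convergence, $s_i$ and $\lambda$ are continuous in $\eta>0$. Consequently $\mathcal B(E+\mathrm i\eta)$ holds for all $\eta\in(0,\eta_0]$. Lemma 6 then gives
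$$\operatorname{Im}\mathbf Eg_1\ge\operatorname{Im}s_1\ge\operatorname{Im}s_1^*-C\Delta/\kappa .$$

Let $\psi$ and $\psi^*$ be the densities of the absolutely continuous parts of the symmetric laws with Stieltjes transforms $\mathbf Eg_1$ and $s_1^*$. Letting $\eta\downarrow0$, we get $\psi\ge\psi^*-C\Delta/\kappa$ for almost every $E\in I$ with $\kappa\ge C_0^2\Delta^{2/3}$. On the rest of $I$ we use $\psi^*\lesssim\sqrt\kappa$. Thus
$$\int_I(\psi^*-\psi)_+\,dE\lesssim\int_0^{C_0^2\Delta^{2/3}}\sqrt\kappa\,d\kappa+\int_{C_0^2\Delta^{2/3}}^{|I|}\frac\Delta\kappa\,d\kappa\lesssim\omega(\Delta).$$
By (13), the atom of $\mu^{[N]}$ at $0$ is dominated by that of $\mu_\rho$. So the positive part of $\mu^{[N]}-\mu_\rho$ has mass $O(\omega(\Delta))$. Both measures are probability laws, so the negative part has the same mass. This proves the proposition, and with it Theorem 1. ∎

*Proof of Corollary 1.* Apply Theorem 1 with $N=0$, and then with $N=1$ together with Lemma 1(iv). If $A_4$, respectively $A_6$, is not small, the bound is trivial for a large enough $C_\alpha$. ∎

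*Proof of Corollary 2.* By Hölder's inequality, $a_j^{1/j}$ is nondecreasing, so $a_j\le\gamma^{2j}$. Every monomial of weight $N+1$ is at most $a_{N+1}$. Lemma 1(iii) therefore gives $\|\mu^{[N+1]}-\mu^{[N]}\|\lesssim a_{N+1}$.

In (4) and (5), each $a_j$ comes with the factor $u^{j+1}$. Hence
$$F_{N+1}-F_N=a_{N+1}u^{N+2}+\text{terms of higher degree in }u .$$
By (12), the moments of order $N+2$ of $\mu^{[N+1]}$ and $\mu^{[N]}$ differ by $\alpha a_{N+1}$. Both laws are supported in $[0,R]$, so $\|\mu^{[N+1]}-\mu^{[N]}\|\asymp a_{N+1}$. Theorem 1 at order $N+1$ now gives (9). ∎

*Proof of Corollary 3.* Both sides of (10) are polynomials in finitely many $a_j$. By the approximation in Section 2.2, it suffices to treat $\mu_\rho$ with $\rho$ as in Proposition 1. Dilate $\rho$ by $t\in(0,1]$. This replaces $a_j$ by $t^ja_j$, so the difference of the two sides becomes a polynomial in $t$.

The coefficients of $F$ up to $u^k$ have weight at most $k-1$. By (12), for $N\ge k$ and small $t$, the difference equals $M_k(\mu_\rho)-M_k(\mu^{[N]})$. The moments of order $2k$ of both laws stay bounded as $t\to0$. By Cauchy–Schwarz and Proposition 1, the difference is $O(t^{N/2})$. Since $N$ is arbitrary, the polynomial is zero. ∎

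## 3 The case of Bernoulli entries

Let $P_n$ be the centered Bernoulli law of parameter $c/n$. Then $A_k=c^{1-k/2}$ for $k\ge2$, so $a_j=c^{-j}$ and $\rho=\delta_{1/c}$. The limiting law is $\mu_{\alpha,c}$.

**Theorem 2.** *Fix $\alpha>0$ and $N\ge0$. As $c\to\infty$,*
$$\|\mu_{\alpha,c}-\mu^{[N]}\|\asymp c^{-N-1},\qquad\big\|c(\mu_{\alpha,c}-\mu_\alpha)-\mu_\alpha^{(1)}\big\|\asymp c^{-1/2}.$$
*In particular:*

- *$c\int f\,d(\mu_{\alpha,c}-\mu_\alpha)\to\int f\,d\mu^{(1)}_\alpha$ for every bounded measurable $f$;*
- *$c\,\|\mu_{\alpha,c}-\mu_\alpha\|\to2/\pi$;*
- *the singular part of $\mu_{\alpha,c}$ has mass $(1-\alpha)_++O(c^{-N-1})$.*

*Proof.* The first estimate is Corollary 2 with $\gamma=c^{-1/2}$, since $\omega(c^{-N-2})=o(c^{-N-1})$. For $N=1$ it gives $\|\mu_{\alpha,c}-\mu^{[1]}\|\lesssim c^{-2}$. Lemma 1(iv) with $t=1/c$ then gives the second estimate. The three consequences follow from these estimates, from $\|\mu^{(1)}_\alpha\|=2/\pi$, and from (11). ∎

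**Remark 3.** The second estimate shows that $\mu_{\alpha,c}$ has no expansion in integer powers of $1/c$, in total variation, beyond the first order. The obstruction is the motion of the edges, which the laws $\mu^{[N]}$ take into account.

**Remark 4.** For $\alpha=1$, the tree of Section 2.2 is the Poisson Galton–Watson tree of mean $c$, with edge weights $c^{-1/2}$. By [4], its mean spectral measure is the limiting spectral law of the adjacency matrix of $G(n,c/n)$ divided by $\sqrt c$. Squaring preserves the total variation distance between symmetric measures, so Theorem 2 transfers to this law. Thus the first order expansion of [7] holds in total variation. Moreover, the singular mass, shown to tend to $0$ in [1], decays faster than any power of $1/c$.

## 4 Truncated heavy tailed matrices

Let $1<\beta<3$, and let $P$ be the probability law with density $C(\beta)/(1+|x|^\beta)$. For $B>0$, put $T_n=Bn^{1/(\beta-1)}$. Let $P_n$ be the image of $P$ under the projection of $\mathbf R$ onto $[-T_n,T_n]$. Its odd moments vanish. For even $k\ge2$,
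$$M_k(P_n)\sim w_kT_n^{k+1-\beta},\qquad w_k=2C(\beta)\Big(\frac1{k+1-\beta}+\frac1{\beta-1}\Big).$$
It follows that
$$A_{2j+2}=\frac{w_{2j+2}}{w_2^{j+1}}B^{j(\beta-1)},\qquad\text{and in particular}\qquad A_4=\frac{(\beta-1)(3-\beta)^2}{2C(\beta)(5-\beta)}B^{\beta-1}.\tag{22}$$
This value of $A_4$ corrects the coefficient printed in [15, Theorem 4]. Denote the limiting law by $\mu_{\alpha,\beta,B}$.

**Theorem 3.** *Fix $\alpha>0$, $\beta\in(1,3)$ and $N\ge0$, and let $A_4$ be as in (22). As $B\to0$,*
$$\|\mu_{\alpha,\beta,B}-\mu^{[N]}\|\asymp B^{(N+1)(\beta-1)},\qquad\|\mu_{\alpha,\beta,B}-\mu_\alpha-A_4\mu_\alpha^{(1)}\|\asymp B^{3(\beta-1)/2},$$
*with constants depending on $\alpha$, $\beta$ and $N$.*

*Proof.* The numbers $w_k$ are positive and bounded. So Corollary 2 applies with $\gamma^2=B^{\beta-1}/w_2$, and $\omega(A_{2N+6})=o(A_{2N+4})$. This gives the first estimate. The second follows from the case $N=1$ and Lemma 1(iv) with $t=A_4$. ∎
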